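\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\qed}{\hfill$\square$}

\title{A short proof of the wavelet risk bound in multisample heteroscedastic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The recovery of a mean curve from $N$ noisy replicates sampled at $M$ points is considered. The mean lies in a Besov class, and the noise variance may differ between wavelet coefficients. We give a short, self-contained proof of the $L_2$ risk bound of Giacofci, Lambert-Lacroix and Picard for the estimator that averages the curves and then thresholds. One lemma on local polynomial approximation controls every effect of sampling, and H\"older's inequality handles the estimated variances. The resulting bound is slightly sharper than the original one, and a single hypercube argument gives both terms of the lower bound. The original upper bound needs three conditions that were left unstated. Counterexamples show that none of them can be omitted.
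\end{abstract}

{\bf keywords.-} replicated curves; Besov class; wavelet thresholding; local oscillation; minimax risk.

\section{Introduction}

Experiments such as mass spectrometry produce one irregular curve per individual, all recorded on the same grid. Differences between individuals make the noise heteroscedastic. Averaging $N$ curves reduces this noise, but it reveals nothing about the mean between the $M$ grid points. The risk therefore contains a stochastic term and a sampling term, a phenomenon studied for Sobolev classes by \citet{CY11}.

\citet{GLP}, hereafter GLP, bound both terms over Besov classes for a wavelet thresholding estimator. Their proof, adapted from \citet{DJ96}, splits the risk into five parts. It introduces a truncation level and a second estimator built from the true variances, and it compares the two estimators by the delta method. Two estimates on sampled functions are imported from Proposition 1 of \citet{DJ97}. The passage from samples to wavelet coefficients is the delicate part of such results. It is usually made by comparing empirical and theoretical coefficients, as in \citet{DJ99} and \citet{JS05}. The closest later work is that of \citet{DNPPS}, who find the exact two-term rate for independent noise of known constant variance when $s>1/p$. They study a different, piecewise polynomial estimator, using Whitney's theorem and norm equivalences for discrete least squares fits.

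In this work we prove the bound of GLP directly, for their estimator. Both the discrete wavelet transform and the reconstruction error are local and vanish on polynomials. Both are therefore bounded by the local distance from the mean curve to polynomials, which Taylor's formula controls. The random thresholds are then handled one coefficient at a time. No second estimator, truncation level, delta method or sampling theorem is needed. The ingredients are classical. Measuring Besov smoothness by local oscillations is an idea found in \citet{Do85}, \citet{DP88} and \citet{Tr89}, and local polynomials are also the tool of \citet{DNPPS}. The final balance between bias and variance is that of \citet{DJ96} and GLP. Our contribution is the short route between them, written out in full.

Section 2 gives the model and the two bounds. Section 3 verifies the hypotheses for the usual procedures, and shows that the upper bound as printed by GLP is false without them. All proofs are in the Appendix, where Section \ref{proofUB} contains the entire proof of the main theorem.

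\section{Heteroscedastic regression model and theoretical properties}

\subsection{Functional model}

Let $M=2^J\ge4$ and $t_l=l/M$. The data are
\begin{equation}\label{model}
Y_i(t_l)=\mu(t_l)+E_i(t_l),\qquad i=1,\dots,N,\quad l=1,\dots,M.
\end{equation}
Bold letters denote vectors of values on the grid. The vectors $\mathbf E_i$ are independent with law $\mathcal N(0,\Sigma)$. We write $n=MN$. Functions on $[0,1]$ and vectors on the grid are extended periodically. The letters $C,c$ denote positive constants that do not depend on $M$, $N$, the resolution levels, or the choice of $\mu$ in its class.

\subsection{Minimax approach}

Fix $1\le p,q\le\infty$, $L>0$, and $s>0$ with $s\ge1/p$. Put
\[
m=\lfloor s\rfloor+1,\qquad r=\min(p,2),\qquad s'=s+\frac12-\frac1r>0,\qquad \gamma=\frac{2s}{2s+1}.
\]
Let $\phi,\psi\in C^m$ be a compactly supported orthonormal scaling function and wavelet, with $\int\phi=1$. Set $\psi_{jk}(t)=2^{j/2}\psi(2^jt-k)$, and define $\phi_{jk}$ likewise. The constant $1$ and the periodizations $\Psi_{jk}$ of the $\psi_{jk}$, for $j\ge0$ and $0\le k<2^j$, form an orthonormal basis of $L^2([0,1])$. Thus
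\[
\mu=\alpha^*+\sum_{j\ge0}\mu_j,\qquad \mu_j=\sum_{k\in\Z}\beta^*_{jk}\psi_{jk},
\]
where $\beta^*_{jk}$ has period $2^j$ in $k$. Norms of sequences at level $j$ are always taken over one period. The Besov class $\F=\F(s,p,q,L)$ consists of the continuous $\mu$ with
\[
|\alpha^*|+\|(L_j)_{j\ge0}\|_q\le L,\qquad L_j=2^{j(s+1/2-1/p)}\|\beta^*_{j\cdot}\|_p .
\]
The minimax risk is $\mathcal R_{N,M}(\F)=\inf_{\widehat\mu}\sup_{\mu\in\F}\E\|\widehat\mu-\mu\|_2$.

\subsection{Lower bound for the minimax risk}

The first result is Theorem 2.1 of GLP. As in their proof, the noise must be nondegenerate, since the first term disappears when $\Sigma=0$.

\begin{theorem}\label{LB}
If the eigenvalues of $\Sigma$ are at least $\sigma^2_{\min}>0$, then
\[
\mathcal R_{N,M}(\F)\ge c\left\{(MN)^{-\frac{s}{2s+1}}+M^{-s'}\right\}.
\]
\end{theorem}

\subsection{Wavelet estimator of the mean curve}

Let $\W$ be the orthogonal matrix of the periodic discrete wavelet transform. Write $(c_i,d_{ijk})$ for the entries of $M^{-1/2}\W\mathbf Y_i$, and $(\alpha,\beta_{jk})$ for those of $M^{-1/2}\W\bm\mu$, where $0\le j<J$ and $0\le k<2^j$. Explicitly,
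\[
\beta_{jk}=M^{-1/2}\sum_{l\in\Z}w_{jkl}\,\mu(t_l),\qquad w_{jkl}=\int_\R\psi_{jk}\phi_{Jl}.
\]
Besides compact support, we use two standard properties of the weights:
\begin{equation}\label{weights}
\sum_{l\in\Z}w_{jkl}^2=1,\qquad \sum_{l\in\Z}w_{jkl}P(t_l)=0\quad\text{for all polynomials $P$ of degree}<m.
\end{equation}
The first is Parseval's identity. The second expresses the vanishing moments of a $C^m$ wavelet \citep[Section 5.5]{Da92}: low-pass steps preserve the space of polynomial sequences of degree $<m$, and the high-pass step annihilates it.

Let $\sigma_c^2$ and $\sigma^2_{jk}$ be the diagonal entries of $\W\Sigma\W^T$. GLP take this matrix to be diagonal, which we shall not need. With $\bullet$ denoting the average over $i$,
\[
c_\bullet-\alpha\sim\mathcal N(0,\sigma_c^2/n),\qquad \xi_{jk}:=d_{\bullet jk}-\beta_{jk}\sim\mathcal N(0,\sigma_{jk}^2/n).
\]
Given a shrinkage function $\delta$ and variance estimates $\widehat\sigma^2_{jk}$, set $\widehat\alpha=c_\bullet$ and
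\begin{equation}\label{estimator}
\widehat\beta_{jk}=\begin{cases}d_{\bullet jk},&j<j_0,\\ \delta(d_{\bullet jk},2\lambda_{jk}),&j\ge j_0,\end{cases}
\qquad \lambda_{jk}=\widehat\sigma_{jk}\sqrt{\frac{2\log M}{MN}} .
\end{equation}
This is the threshold used in the proof of GLP. The factor $N$ is missing from their displayed definition. The level $j_0$ is determined by
\begin{equation}\label{level}
D\le2^{j_0}<2D,\qquad D=\left\{n(\log M)^{2/r-1}\right\}^{\frac1{2s+1}},
\end{equation}
which is their choice, with $p$ capped at $2$. If $j_0\ge J$, nothing is thresholded.

The inverse transform gives the vector $\widehat{\bm\mu}=M^{1/2}\W^T(\widehat\alpha,\widehat{\bm\beta}^T)^T$. It is turned into a function by
\[
\widehat\mu_{N,M}(t)=\sum_{l\in\Z}\widehat{\bm\mu}_l\,g(Mt-l),
\]
where $g$ is bounded and compactly supported. The choice $g=\phi$ gives the wavelet series $\widehat\alpha+\sum\widehat\beta_{jk}\Psi_{jk}$.

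\subsection{Upper bound for the thresholding estimator}

The following conditions say that point values are meaningful, that the reconstruction is accurate, and in what sense the variance estimates are consistent.
\begin{itemize}
\item[(H1)] If $s=1/p$, then $q=1$.
\item[(H2)] $\sum_lP(l)g(x-l)=P(x)$ for all polynomials $P$ of degree $<m$.
\item[(H3)] There are constants $a\in(\gamma,1)$ and $K$ such that, for each $(j,k)$, the inequalities $a\sigma_{jk}^2\le\widehat\sigma^2_{jk}\le K$ fail with probability at most $K/M$.
\end{itemize}

\begin{theorem}\label{UB}
Assume (H1)--(H3), and that $\sigma_c^2$ and all $\sigma^2_{jk}$ are at most $\sigma^2_{\max}$. Let $\delta$ satisfy, for all $\beta,\xi\in\R$ and $\lambda\ge0$,
\begin{equation}\label{shrink}
|\delta(\beta+\xi,\lambda)-\beta|\le C\left(\min(|\beta|,\lambda)+|\xi|\one_{|\xi|>\lambda/2}\right).
\end{equation}
Then, for all $\mu\in\F$,
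\begin{equation}\label{main}
\E\|\widehat\mu_{N,M}-\mu\|_2^2\le C\left\{(\log M)^{\frac{2/r-1}{2s+1}}(MN)^{-\frac{2s}{2s+1}}+M^{-2s'}\right\}.
\end{equation}
\end{theorem}

The number $2/r-1$ is at most $2s$, and it vanishes for $p\ge2$. Taking square roots in (\ref{main}) therefore gives the conclusion of Theorem 2.2 of GLP:
\begin{equation}\label{GLPbound}
\E\|\widehat\mu_{N,M}-\mu\|_2\le C\left(\frac{\log M}{M}\right)^{s'}+C
\begin{cases}\left(\dfrac{\log M}{MN}\right)^{\frac s{2s+1}},&p<2,\\[3mm]
\left(\dfrac1{MN}\right)^{\frac s{2s+1}},&p\ge2.\end{cases}
\end{equation}
The smaller power of $\log M$ in the first term of (\ref{main}) already appears within their proof. The second term of (\ref{main}) has no logarithm, so for $p\ge2$ the estimator attains the lower bound up to a constant.

\section{Thresholding and reconstruction strategies}

\subsection{Shrinkage functions}

The hard, soft and SCAD rules vanish for $|x|\le\lambda$ and satisfy $|\delta(x,\lambda)-x|\le\lambda$. These two properties give (\ref{shrink}) with $C=3$. Indeed, if $|\beta|$ and $|\xi|$ are both at most $\lambda/2$, the error equals $|\beta|$. Otherwise it suffices to bound the error by $\lambda+|\xi|$.

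\subsection{Choice of the variance estimates}

Condition (H3) holds for all $M$ and $N$ when $\widehat\sigma_{jk}=\sigma_{jk}$ or $\widehat\sigma_{jk}=\sigma_{\max}$. GLP ask for $\sqrt N$-consistent estimates and propose the empirical variances, which in our normalization are
\begin{equation}\label{empirical}
\widehat\sigma_{jk}^2=\frac M{N-1}\sum_{i=1}^N(d_{ijk}-d_{\bullet jk})^2\sim\sigma^2_{jk}\,\frac{\chi^2_{N-1}}{N-1}.
\end{equation}
By Chernoff's inequality, $\chi^2_{N-1}/(N-1)$ leaves $[a,2]$ with probability at most $2e^{-c(N-1)}$. Hence (\ref{empirical}) satisfies (H3) as soon as $N\ge C\log M$. Replacing it by $\sigma^2_{\max}$ for smaller $N$ gives a $\sqrt N$-consistent estimate for which Theorem \ref{UB} holds at every $M$ and $N$.

\subsection{Choice of the reconstruction}

Piecewise Lagrange interpolation on $m$ consecutive grid points satisfies (H2), whatever the wavelet. For $g=\phi$, the classical Strang--Fix identities state that $\sum_l(x-l)^u\phi(x-l)=\int t^u\phi(t)\,dt$ for $0\le u<m$. Hence, for $m'\le m$, the function $\phi$ reproduces polynomials of degree $<m'$ when its moments of orders $1,\dots,m'-1$ vanish. Coiflets are constructed to have such vanishing moments \citep[Section 8.2]{Da92}.

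\subsection{Necessity of the conditions}

The next result accounts for the three conditions and for the normalization of the threshold. It is not used in the proofs of the two theorems.

\begin{proposition}\label{sharp}
In (ii)--(iv), assume (H1) and take $g=\phi$.
\begin{itemize}
\item[(i)] If (H1) fails, then $\mathcal R_{N,M}(\F)\ge L/2$ for all $M$ and $N$.
\item[(ii)] Under (H3), the bound (\ref{GLPbound}) holds if $\int t^u\phi(t)\,dt=0$ for all integers $1\le u<s'$. Otherwise it fails for $N\ge M^{2s}$.
\item[(iii)] With $\Sigma=I$, hard thresholding and the estimates (\ref{empirical}), the bound (\ref{GLPbound}) fails when $2\le N=o(\log M)$. Thus $\sqrt N$-consistency alone cannot replace (H3).
\item[(iv)] If $N$ is omitted from $\lambda_{jk}$ in (\ref{estimator}), then (\ref{GLPbound}) can fail even with known variances.
\end{itemize}
\end{proposition}

\section{Appendix}

Fix $R\ge2$ such that $\phi$, $\psi$ and $g$ vanish outside $[-R/2,R/2]$, and an integer $\nu$ with $2^\nu>R$.

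\subsection{Proof of Theorem \ref{LB}}

We use the hypercube method of \citet{As83}. For a level $j$ and a nonempty set $S\subset\{0,\dots,2^j-1\}$, put $h=L|S|^{-1/p}2^{-j(s+1/2-1/p)}$. The functions $f_e=h\sum_{k\in S}e_k\Psi_{jk}$, for $e\in\{\pm1\}^S$, belong to $\F$. Suppose that
\begin{equation}\label{close}
Nh^2\sum_{l=1}^M\Psi_{jk}(t_l)^2\le C\qquad\text{for all }k\in S.
\end{equation}
Changing one sign then shifts the Gaussian data by a bounded Mahalanobis distance, so the minimum of the two densities has integral at least $c$. For any estimator $\widehat\mu$, the numbers $\widehat\theta_k=\langle\widehat\mu,\Psi_{jk}\rangle$ satisfy $|\widehat\theta_k-h|+|\widehat\theta_k+h|\ge2h$. The average over $e$ of $\E_{f_e}|\widehat\theta_k-he_k|$ is therefore at least $ch$. Since $\|\widehat\mu-f_e\|_2\ge|S|^{-1/2}\sum_{k\in S}|\widehat\theta_k-he_k|$, we get
\[
\mathcal R_{N,M}(\F)\ge c\,h\,|S|^{1/2}.
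\]

For the sampling term we hide the signal between grid points, as GLP do. At level $j=J+\nu$, the $M$ wavelets with $k\equiv2^{\nu-1}\pmod{2^\nu}$ vanish on the grid, so they satisfy (\ref{close}). Take one of them if $p<2$, and all of them if $p\ge2$. In both cases $h|S|^{1/2}\ge cM^{-s'}$.

If $n^{1/(2s+1)}>M$, this term dominates $n^{-s/(2s+1)}$ and we are done. Otherwise choose $j\le J$ with $2^j\le n^{1/(2s+1)}<2^{j+1}$, and let $S$ be the whole level. Then $h^2\le C/n$ and $\sum_l\Psi_{jk}(t_l)^2\le CM$, so (\ref{close}) holds. Here $h|S|^{1/2}=L2^{-js}\ge Ln^{-s/(2s+1)}$. \qed

\subsection{Proof of Theorem \ref{UB}}\label{proofUB}

Let $I_{jk}=2^{-j}[k-R,k+R]$, and define the local oscillation
\[
\omega_{jk}(f)=\inf_{\deg P<m}\ \sup_{I_{jk}}|f-P|.
\]
This is a seminorm in $f$ that vanishes on constants and is at most $\|f\|_\infty$.

\begin{lemma}\label{osc}
Under (H1), $2^{-j/2}\|\omega_{j\cdot}(\mu)\|_r\le C2^{-js'}$ for all $\mu\in\F$ and $j\ge0$.
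\end{lemma}

\noindent\emph{Proof.} Fix a level $i$, and let $b_k=\max\{|\beta^*_{il}|:I_{il}\cap I_{jk}\neq\emptyset\}$. On $I_{jk}$ we have $|\mu_i|\le C2^{i/2}b_k$ and $|\mu_i^{(m)}|\le C2^{i/2+im}b_k$. Taking $P=0$ if $i\ge j$, and a Taylor polynomial if $i<j$, gives
\[
\omega_{jk}(\mu_i)\le C\,2^{i/2}\,2^{-m(j-i)_+}\,b_k .
\]
Each $I_{il}$ meets at most $C2^{(j-i)_+}$ of the intervals $I_{jk}$. Hence
\[
2^{i/2}\|b\|_p\le C2^{(j-i)_+/p}\,2^{i/2}\|\beta^*_{i\cdot}\|_p=C2^{(j-i)_+/p}\,2^{-i(s-1/p)}L_i .
\]
Since $\|\mu_i\|_\infty\le C2^{-i(s-1/p)}L_i$, the series $\sum_i\mu_i$ converges uniformly under (H1). Summing over $i$ yields
\begin{equation}\label{sums}
2^{j(s-1/p)}\|\omega_{j\cdot}(\mu)\|_p\le C\sum_{i<j}2^{-(j-i)(m-s)}L_i+C\sum_{i\ge j}2^{-(i-j)(s-1/p)}L_i .
\end{equation}
The first sum is bounded because $m>s$, and the second by (H1). We conclude with H\"older's inequality $\|\omega_{j\cdot}\|_r\le2^{j(1/r-1/p)}\|\omega_{j\cdot}\|_p$. \qed

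\paragraph{The effect of sampling.} By (\ref{weights}), subtracting a polynomial of degree $<m$ from $\mu$ does not change the sum defining $\beta_{jk}$. That sum involves only the grid points in $I_{jk}$, of which there are at most $CM2^{-j}$. The Cauchy--Schwarz inequality gives $|\beta_{jk}|\le C2^{-j/2}\omega_{jk}(\mu)$, so by the lemma
\begin{equation}\label{coef}
\|\beta_{j\cdot}\|_2\le\|\beta_{j\cdot}\|_r\le C2^{-js'},\qquad j<J.
\end{equation}
Next let $\bar\mu(t)=\sum_l\mu(t_l)g(Mt-l)$. By (H2), subtracting such a polynomial from $\mu$ does not change $\bar\mu-\mu$ either. Hence $|\bar\mu-\mu|\le C\omega_{Jk}(\mu)$ on $[t_k,t_{k+1})$, and the lemma gives
\begin{equation}\label{recon}
\|\bar\mu-\mu\|_2\le CM^{-1/2}\|\omega_{J\cdot}(\mu)\|_2\le CM^{-s'}.
\end{equation}
The translates of $g$ have bounded overlap, so $\|\widehat\mu_{N,M}-\bar\mu\|_2^2\le CM^{-1}\|\widehat{\bm\mu}-\bm\mu\|_2^2$. The matrix $\W$ is orthogonal, and at most $2D$ coefficients are left unthresholded. Therefore
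\begin{equation}\label{reduce}
\E\|\widehat\mu_{N,M}-\mu\|_2^2\le C\Big\{M^{-2s'}+\frac Dn+\sum_{j_0\le j<J}\sum_k\E(\widehat\beta_{jk}-\beta_{jk})^2\Big\}.
\end{equation}
The first term of (\ref{main}) is $D/n$, so it remains to bound the double sum by $CD/n$.

\paragraph{The effect of thresholding.} Fix $(j,k)$ with $j_0\le j<J$ and drop these indices. Let $A$ be the event that the inequalities in (H3) fail, and put $\tau^2=(\log M)/n$. Outside $A$ we have $\lambda\le C\tau$, so
\[
\min(|\beta|,2\lambda)^2\le C\tau^{2-r}|\beta|^r+\beta^2\one_A .
\]
The Gaussian tail bound gives
\[
\Pb(|\xi|>\lambda)\le\Pb(A)+\Pb(n\xi^2>2a\sigma^2\log M)\le(K+1)M^{-a}.
\]
H\"older's inequality with exponent $a/\gamma>1$, which requires no independence, then gives
\[
\E\,\xi^2\one_{|\xi|>\lambda}\le Cn^{-1}\,\Pb(|\xi|>\lambda)^{\gamma/a}\le Cn^{-1}M^{-\gamma}.
\]
By (\ref{shrink}) with threshold $2\lambda$, we obtain
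\[
\E(\widehat\beta-\beta)^2\le C\left\{\tau^{2-r}|\beta|^r+M^{-1}\beta^2+n^{-1}M^{-\gamma}\right\}.
\]
We sum this over the fewer than $M$ thresholded coefficients, using (\ref{coef}), $M^{-1}\le2^{-j}$ and $2^{j_0}\ge D$. The double sum in (\ref{reduce}) is at most
\[
C\left\{\tau^{2-r}D^{-rs'}+D^{-(1+2s')}+n^{-1}M^{1-\gamma}\right\}.
\]
The first term equals $D/n$, by (\ref{level}) and the identity $1+rs'=r(2s+1)/2$. The other two are at most $n^{-\gamma}\le D/n$, because $1+2s'\ge2s$ and $M\le n$. \qed

\subsection{Proof of Proposition \ref{sharp}}

By Taylor's formula and the vanishing moments of $\psi$, the wavelet coefficients of $\cos2\pi t$ are $O(2^{-j(m+1/2)})$. So its expansion converges uniformly, and a small multiple of it lies in $\F$.

\paragraph{(i)} There is an integer $x_0$ with $\psi(x_0)\ne0$. Otherwise every $\Psi_{jk}$ would vanish at $0$, and so would $\cos2\pi t$. For $j\ge J+\nu$, the function
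\[
f_j(t)=\sum_{l\in\Z}\psi\big(2^j(t-t_l)+x_0\big)/\psi(x_0)
\]
equals $1$ on the grid. It has $M$ nonzero coefficients, all at level $j$ and equal to $2^{-j/2}/\psi(x_0)$. Let $f$ be the average of $T$ distinct such functions. When $s=1/p$ and $q>1$, its Besov norm $M^{1/p}T^{1/q-1}/|\psi(x_0)|$ tends to $0$ as $T\to\infty$, and so does $\|f\|_2$. For large $T$, the constant $L$ and the function $Lf$ both lie in $\F$. They have the same samples, and their distance tends to $L$.

\paragraph{(ii)} Suppose that the moments vanish, so that $\phi$ reproduces polynomials of degree $<\lceil s'\rceil$. Condition (H2) was used only for (\ref{recon}). Since $\F\subset\F(s',\max(p,2),q,L)$ and the larger class satisfies (H1), we may repeat the proof of (\ref{recon}) with $(s',\max(p,2),\lceil s'\rceil)$ in place of $(s,p,m)$. The only change occurs when $s'$ is an integer. The first sum in (\ref{sums}) is then at most $JL\le C(\log M)^{s'}$, a factor that (\ref{GLPbound}) allows.

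Conversely, let $u\in[1,s')$ be the first positive order with a nonzero moment, and take $\mu(t)=c\cos2\pi t$. For $N\ge M^{2s}$ we have $j_0\ge J$, so $\E\widehat\mu_{N,M}=\bar\mu$. Comparing the first Fourier coefficients of $\bar\mu$ and $\mu$ gives, for large $M$,
\[
\E\|\widehat\mu_{N,M}-\mu\|_2\ge\|\bar\mu-\mu\|_2\ge c\left|\int\phi(t)e^{-2\pi\mathrm it/M}dt-1\right|\ge cM^{-u}.
\]
The right side of (\ref{GLPbound}) is only $M^{-s'+o(1)}$.

\paragraph{(iii)} Take $\mu=0$ and fix $\eta>0$. For large $M$, level $J-1$ is thresholded. At each of its $M/2$ positions, $Z=\sqrt n\,\xi$ is standard normal. Independently of $Z$, the estimate $\widehat\sigma^2$ is distributed as a mean of $N-1$ squared standard normals. Hence
\[
\Pb\left(\widehat\sigma^2\le\eta,\ Z^2>8\eta\log M\right)\ge\Pb(Z^2\le\eta)^{N-1}M^{-4\eta-o(1)}=M^{-4\eta-o(1)}.
\]
On this event the coefficient is kept, and its modulus exceeds $n^{-1/2}$. Thus
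\[
\E\|\widehat\mu_{N,M}\|_2\ge M^{-1/2}\sum_k\E|\widehat\beta_{J-1,k}|\ge M^{-4\eta-o(1)},
\]
which contradicts (\ref{GLPbound}) when $\eta$ is small.

\paragraph{(iv)} Take $p=1$, $s=3/2$, $N=M^2$, $\Sigma=I$, $\widehat\sigma_{jk}=1$ and hard thresholding. Then $s'=1$ and $2^{j_0}=M^{3/4+o(1)}$. Let $\mu=L2^{-j_0}\Psi_{j_00}\in\F$. By (\ref{coef}), $|\beta_{jk}|\le CM^{-3/4}$ for $j\ge j_0$, and $\E\sum\xi_{jk}^2\le M^{-2}$. The threshold now exceeds $M^{-1/2}$, so with probability tending to $1$ it removes every coefficient with $j\ge j_0$. The estimate is then orthogonal to $\mu$, and the loss is at least $L2^{-j_0}=M^{-3/4-o(1)}$. The right side of (\ref{GLPbound}) is $M^{-1+o(1)}$. \qed

\end{document}
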